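\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Sharp Complexity of Direct Multisearch on Integer Lattices and the Cost of a Filter}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In its default form, Direct Multisearch (DMS) polls along a fixed
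positive basis and keeps every nondominated point that it finds on a
mesh. We determine the complexity of this variant for computing a
complete Pareto front, when the mesh is drawn at random once and the
largest step sizes are treated first. Consider a smooth problem with
$m$ objectives and $n$ variables. Let $q=m-1$ if it is unconstrained,
and $q=m$ if a filter is used to handle one binding convex constraint.
For $n>q$, reducing all step sizes below $\alpha$ takes
$\Theta(\alpha^{-2nq/(n+q)})$ expected evaluations and leaves an
expected hypervolume error $\Theta(\alpha^{2n/(n+q)})$. The error after
$N$ evaluations is therefore of order $N^{-1/q}$. Without constraints,
no set of $N$ points has a smaller order of error, so DMS is optimal.
The filter costs exactly one objective, and an exact restoration before
each evaluation removes this cost. The results hold for nondegenerate
strongly convex problems and, locally, for unconstrained nonconvex
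problems with a regular connected efficient set.
\end{abstract}

\section{Introduction}
\label{sec:int}

Solving a multiobjective optimization problem means describing all the
best trade-offs between its objectives, that is, its Pareto front. When
the objectives come from an expensive simulation and derivatives are
unavailable, the main question about an algorithm is how well it
approximates the whole front with a given number of evaluations.

Direct Multisearch (DMS)~\cite{dms} is one of the standard methods for
such problems. It stores a list of nondominated points and improves the
list by polling around its members. Its convergence theory gives
Pareto--Clarke criticality of certain limit points, provided that the
poll directions become dense. DMulti-MADS~\cite{dmulti} selects poll
centers among the points with the largest step sizes, which makes all
step sizes in the list tend to zero.

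Constraints can be included through a filter~\cite{audet2004,fletcher},
where the aggregated constraint violation is treated as one more
objective. Silva and Cust\'odio~\cite{silva} combined this idea with an
inexact restoration step in the algorithm DMS-FILTER-IR, and a
progressive barrier version of DMulti-MADS is given in~\cite{bigeon}.
Two features of the experiments in~\cite{silva} motivate the present
work. Fixed coordinate directions performed better than the dense
directions required by the theory. Also, only biobjective problems were
tested, out of concern for the effect of the additional objective.

Existing complexity results do not address these points. Cust\'odio,
Diouane, Garmanjani, and Riccietti~\cite{wcc} bound the number of DMS
iterations needed to find one $\epsilon$-critical point by
$\mathcal{O}(\epsilon^{-2m})$ times a number of linked sequences.
Liuzzi and Lucidi~\cite{liuzzi} obtain bounds of the same type for
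linesearch methods, including criticality of all points in the list.
Both works impose sufficient decrease and assume that the poll
directions approximate the criticality measure. Related results for
gradient-based methods appear in~\cite{lapucci}. These bounds measure
criticality and do not say how much of the front has been found.
Moreover, implementations of DMS rely on integer lattices in place of
sufficient decrease (see, e.g., \cite{pozzi}). They accept a point
however small the improvement, and the usual counting argument then
gives only $\mathcal{O}(\alpha^{-n})$ evaluations at step size $\alpha$.

In this work we find the exact order of both the cost and the accuracy
of the lattice-based method, on a random mesh. Let $q=m-1$ for
unconstrained problems and $q=m$ for the filter. Under the assumptions
of Section~\ref{sec:analysis}, at the moment when all step sizes have
dropped below $\alpha$,
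\[
\E[\text{evaluations}]=\Theta\big(\alpha^{-\frac{2nq}{n+q}}\big),
\qquad
\E[\text{hypervolume error}]=\Theta\big(\alpha^{\frac{2n}{n+q}}\big).
\]
The exponent of the cost is smaller than $2q$ in every dimension, and
the error is of smaller order than the step size. After $N$ evaluations
the error is of order $N^{-1/q}$. Thus unconstrained DMS, which only
compares function values along $2n$ fixed directions, matches up to a
constant the best $N$ points that could be chosen with full knowledge
of the problem. With the filter, the front of feasible points is
computed at the rate of a problem with $m+1$ objectives. No choice of
search or restoration steps on the mesh changes this rate.

The exponents have a geometric origin. The points that match a given
efficient point up to an error $\eps$ form a thin body, of width $\eps$
in $q$ directions and $\sqrt{\eps}$ in the others. Its volume is that
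of a mesh cell when $\eps\approx\alpha^{2n/(n+q)}$. A mesh point in this
body is typically many poll steps away from the efficient set, and the
points leading to it may all be rejected. The central step of the
analysis, Theorem~\ref{th:mesh}, shows that this does no harm: on every
mesh, the list is essentially as accurate as an exhaustive search.

Several ingredients have precedents. The order $1/N$ for optimal sets
with two objectives is due to Bringmann and Friedrich~\cite{bringmann}
for the approximation factor, and the corresponding lower bound for the
hypervolume to Marescaux and Hansen~\cite{marescaux}. Our lower bound
for arbitrary sets is the usual packing argument. Counting extremal
lattice points through bodies with the volume of one cell is in the
spirit of B\'ar\'any and Larman~\cite{barany}, and
Lemma~\ref{lem:random} is an elementary relative of the random
Minkowski theorem of Athreya and Margulis~\cite{athreya}. Randomization
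has also been used to bound the size of Pareto sets of linear discrete
problems~\cite{roglin}.

Section~\ref{sec:algorithm} specifies the algorithm, and
Section~\ref{sec:analysis} proves the complexity bounds.
Section~\ref{sec:implementation} examines three implementation choices:
the aggregation of several constraints, the use of restoration, and the
positive spanning set. Section~\ref{sec:conclusions} lists the
questions that remain open.

\section{A lattice-based DMS filter algorithm}
\label{sec:algorithm}

We study the problem
\begin{equation}\label{MOO}
\min_{x\in\R^n}\ F(x)=(f_1(x),\ldots,f_m(x))^\top
\quad\text{s.t.}\quad C(x)=(c_1(x),\ldots,c_p(x))^\top\le 0,
\end{equation}
with feasible set $\Omega$. All constraints are relaxable, and $p=0$ is
allowed. Inequalities between vectors and the positive part $u_+$ are
taken componentwise. We write $\one$ for a vector of ones, $\Delta$ for
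the unit simplex of $\R^m$, and $\|\cdot\|$ for the Euclidean norm. A
point $x\in\Omega$ is \emph{efficient} if no $y\in\Omega$ satisfies
$F(y)\le F(x)$ and $F(y)\ne F(x)$. It is \emph{weakly efficient} if no
$y\in\Omega$ satisfies $F(y)<F(x)$.

\begin{definition}
Fix $U\in\R^m$ such that $U>F(x)$ for all efficient points $x$. The
hypervolume error of a set $A\subset\R^n$ is
\[
H(A)=\Vol\big\{u\le U \mid u\in F(\Omega)+\R^m_+,\
u\notin F(A\cap\Omega)+\R^m_+\big\}.
\]
\end{definition}

Following~\cite{silva}, let $h(x)=\|C(x)_+\|^2$ and $\bar F=(F,h)$. For
$p=0$ we set $h=0$ and $\bar F=F$. We say that $y$ \emph{covers} $x$ if
$\bar F(y)\le\bar F(x)$. A set covers $x$ if one of its points does. A
nonsingular matrix $G$ and an initial point $x_0$ define the poll
directions and the meshes
\[
D=\{\pm Ge_1,\ldots,\pm Ge_n\},\qquad M_\alpha=x_0+\alpha G\Z^n .
\]
At iteration $k$, trial points are offered to the list one at a time. A
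point covered by the list is discarded. Any other point is
\emph{accepted}: it enters the list with step size $\alpha_k$, and the
points that it covers are removed.

\begin{algorithm}[h]
\caption{Lattice-based DMS, with a filter when $p\ge1$}
\label{alg}
\begin{description}
\item[Initialization] Choose $x_0$, $G$, and an integer $s\ge0$. Start
with the list $\{(x_0;1)\}$.
\item[For $k=0,1,2,\ldots$]\
\begin{enumerate}
\item {\bf Selection of an iterate point:} Take a pair $(x_k;\alpha_k)$
of the list with the largest step size. Ties are broken by any rule.
\item {\bf Search and inexact restoration steps:} Evaluate $\bar F$ at
no more than $s$ points of $M_{\alpha_k}$, chosen by any rule, and offer
them to the list. If one is accepted, go to the next iteration.
\item {\bf Poll step:} Evaluate $\bar F$ at $x_k+\alpha_kd$, $d\in D$,
and offer these points to the list.
\item {\bf Step size parameter update:} If no point was accepted,
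replace $(x_k;\alpha_k)$ by $(x_k;\alpha_k/2)$.
\end{enumerate}
\end{description}
\end{algorithm}

Algorithm~\ref{alg} is DMS-FILTER-IR with the step size parameters used
in~\cite[Section~4]{silva}, and $G=I$ gives coordinate search. Step~2
includes the inexact restoration problem of~\cite{silva}, solved on the
mesh. Evaluations of $h$ alone inside that subproblem are not counted.
The priority given to large step sizes comes from~\cite{dmulti}, and
the selection rules of~\cite{silva} can be used to break ties. The
threshold $h_{\tt max}$ of~\cite{silva} is taken large enough to be
inactive. This is possible because, under our assumptions, the accepted
points stay in a compact set.

Throughout, $\alpha$ ranges over $1,\frac12,\frac14,\ldots$ The
iterations with $\alpha_k=\alpha$ are consecutive and form \emph{stage}
$\alpha$. We denote by $L(\alpha)$ the set of points in the list at the
end of this stage, and by $N(\alpha)$ the total number of evaluations
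of $\bar F$ made until then.

\section{Complexity analysis}
\label{sec:analysis}

\subsection{Assumptions and geometry of the efficient set}

Three classes of problems will be treated together.

\begin{assumption}\label{ass:problem}
One of the following cases holds.
\begin{description}
\item[Case I.] $p=0$, $m\ge2$, and each $f_i$ is $C^2$ and strongly
convex on $\R^n$.
\item[Case II.] $p=0$, $m\ge2$, $F$ is $C^2$ on an open set and
$+\infty$ outside it, and each $f_i$ has compact sublevel sets. The set
of weakly efficient points is connected, and at each of its points
$x^*$:
\begin{enumerate}
\item[(i)] $F(y)\le F(x^*)$ only for $y=x^*$;
\item[(ii)] $\rank DF(x^*)=m-1$, so that exactly one $\lambda\in\Delta$
satisfies $\lambda^\top DF(x^*)=0$;
\item[(iii)] $B(x^*)=\sum_i\lambda_i\nabla^2f_i(x^*)$ is positive
definite on the subspace
$\{v\mid\nabla f_i(x^*)^\top v=0\text{ whenever }\lambda_i>0\}$.
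\end{enumerate}
\item[Case III.] $p=1$, $m\ge1$, each $f_i$ is $C^2$ and strongly
convex, and $c=c_1$ is $C^2$ and convex. The set $\Omega$ is compact
and $c(x_s)<0$ for some $x_s$. The constraint is binding: for each
$\lambda\in\Delta$, the minimizer of $\lambda^\top F$ over $\R^n$ is
infeasible.
\end{description}
Set $q=m-1$ and $\Phi=F$ in Cases I and II, and $q=m$ and $\Phi=(F,c)$
in Case III. We assume $n>q$.
\end{assumption}

Case II requires no convexity, either of $F$ or of the front.
Condition~(iii) is the strong second-order sufficient condition.

In Cases I and II, let $P$ be the set of weakly efficient points. In
Case III, let $x(\lambda,\nu)$ be the minimizer of
$\lambda^\top F+\nu c$ and let
\[
P=\{x(\lambda,\nu)\mid\lambda\in\Delta,\ \nu\ge0,\
c(x(\lambda,\nu))\ge0\}.
\]
In Case I we have $P=\{x(\lambda,0)\mid\lambda\in\Delta\}$, in the same
notation.

The set $P$ is compact. In Cases I and II it is closed and lies in a
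finite union of sublevel sets. In Case III, comparing
$x^*=x(\lambda,\nu)\in P$ with $x_s$ gives
$\nu|c(x_s)|\le\lambda^\top(F(x_s)-F(x^*))$, so $\nu$ is bounded, and
$x(\cdot,\cdot)$ is Lipschitz on bounded sets by strong convexity. In
this case we also have $\nabla c\neq0$ on $P$, since $c$ is convex and
$c(x_s)<0$.

\begin{assumption}\label{ass:init}
We have $\|G\|\le\kappa$ and $\|G^{-1}\|\le\kappa$, and $x_0$ belongs to
a fixed compact set $X_0$. In Case II, $X_0$ lies within a distance
$\delta_0$ of $P$, where $\delta_0>0$ is sufficiently small and depends
only on $F$.
\end{assumption}

Assumptions~\ref{ass:problem} and~\ref{ass:init} hold throughout
Section~\ref{sec:analysis}. We write $a\lesssim b$ for $a\le Kb$, where
$K$ depends only on the problem and on $\kappa$, $s$, $X_0$, and $U$.
The thresholds meant by the word ``small'' depend only on the same
data.

Let $b$ exceed by at least one all components of $\Phi$ on $P\cup X_0$.
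In Case II, use instead a fixed compact neighborhood of $P$ in the
domain of $F$, which contains $X_0$ for small $\delta_0$. The set
\[
S=\bigcup_{j=1}^{q+1}\{x\mid\Phi_j(x)\le b\}
\]
is compact. It contains $P$, $x_0$, and every point not covered by
$x_0$.

\begin{proposition}\label{prop:geom}
The following statements hold.
\begin{enumerate}
\item[(a)] For $0<r\le1$, the set $P$ is contained in a union of
$\lesssim r^{-q}$ balls of radius $r$ with centers in $P$.
\item[(b)] For each $x\in S$ there are $x^*\in P$ and $e\ge0$ such that
\[
F(x^*)+e\one\le F(x),\qquad h(x^*)\le h(x),\qquad \|x-x^*\|^2\lesssim e.
\]
\item[(c)] There are $\theta\ge0$ and $\delta\in(0,+\infty]$ with the
following property. For $x^*\in P$, let $w$ be a multiplier of $x^*$,
namely $\lambda$ in Cases I and II and $(\lambda,\nu)$ in Case III, and
define
\[
\Psi(u)=w^\top u+\tfrac{\theta}{2}\|u_+\|^2,\qquad
\psi(y)=\Psi(\Phi(y)-\Phi(x^*)).
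\]
Then $\|y-x^*\|^2\lesssim\psi(y)$ for all $y\in S$, and
$\|y-x^*\|\lesssim\|\nabla\psi(y)\|$ if also $\|y-x^*\|\le\delta$. In
Cases I and III one can take $\theta=0$ and $\delta=+\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Cases I and III.} The set $P$ is a Lipschitz image of a bounded
subset of a $q$-dimensional affine space, which gives (a). With
$\theta=0$, the functions $\psi$ are uniformly strongly convex and have
minimum value $\psi(x^*)=0$, which gives (c).

For (b), let $x^*$ minimize $\max_i(f_i(y)-f_i(x))$ over $y$, subject in
Case III to $c(y)\le c(x)_+$. Call the optimal value $-e$. The KKT
conditions give $x^*=x(\lambda,\nu)$, where $f_i(x)-f_i(x^*)=e$ whenever
$\lambda_i>0$. In Case III, either $\nu>0$ and $c(x^*)=c(x)_+$, or
$\nu=0$ and $c(x^*)>0$. Hence $x^*\in P$ and $\psi(x)\le e$, and (b)
follows from (c).

\emph{Case II.} The multiplier $\lambda$ is continuous on $P$, because
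it is unique. In the arguments by contradiction below we pass to
subsequences without comment.

(a) We first show that $\|x-x'\|\lesssim\|F(x)-F(x')\|$ on $P$.
Otherwise there are $x_k,x_k'\in P$ with $t_k=\|x_k-x_k'\|>0$ and
$F(x_k)-F(x_k')=o(t_k)$. By (i), both sequences have the same limit
$\bar x$, and $(x_k-x_k')/t_k$ tends to a unit vector
$v\in\ker DF(\bar x)$. The multipliers satisfy
\[
(\lambda_k-\lambda_k')^\top DF(x_k')
+\lambda_k^\top\big(DF(x_k)-DF(x_k')\big)=0 .
\]
By (ii), the map $\zeta\mapsto\zeta^\top DF(\bar x)$ is injective on
$\one^\perp$, so $\lambda_k-\lambda_k'=\mathcal{O}(t_k)$. Multiplying the
identity by $v/t_k$ and taking limits gives $v^\top B(\bar x)v=0$,
contrary to (iii).

For $x,x'\in P$, the vector $F(x)-F(x')$ has a nonnegative component and
a nonpositive component. Its norm is therefore comparable to that of
its projection onto $\one^\perp$. Thus $P$ is bi-Lipschitz equivalent to
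a bounded subset of $\R^{m-1}$, and (a) follows.

(b) Define $x^*$ and $e$ as in Case I. Then $x^*\in P$, and its
multiplier is supported on the indices with $f_i(x)-f_i(x^*)=e$. Suppose
that $t_k=\|x_k-x_k^*\|>0$ and $e_k=o(t_k^2)$ for some $x_k\in S$. Then
$e_k\to0$, so the limit $\bar x$ of $x_k$ is weakly efficient, and
$x_k^*\to\bar x$ by (i). Let $v=\lim(x_k-x_k^*)/t_k$. If the $i$-th
multiplier of $\bar x$ is positive, then $f_i(x_k)-f_i(x_k^*)=e_k$ for
large $k$, whence $\nabla f_i(\bar x)^\top v=0$. Moreover,
\[
e_k=\lambda_k^\top\big(F(x_k)-F(x_k^*)\big)
=\tfrac12t_k^2\,v^\top B(\bar x)v+o(t_k^2).
\]
Hence $v^\top B(\bar x)v=0$, again contrary to (iii).

(c) Let $Q_\theta(v)=v^\top B(x^*)v+\theta\|(DF(x^*)v)_+\|^2$. There is
$\theta_0$ such that $Q_{\theta_0}(v)\gtrsim\|v\|^2$, uniformly in
$x^*\in P$. If not, letting $\theta\to\infty$ gives $\bar x\in P$ and a
unit vector $v$ with $DF(\bar x)v\le0$ and $v^\top B(\bar x)v\le0$. Since
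$\lambda^\top DF(\bar x)v=0$, this vector lies in the subspace of (iii),
which is impossible.

For fixed $\theta$ and $v=y-x^*$, Taylor expansion gives, uniformly in
$x^*$,
\[
\psi(y)=\tfrac12Q_\theta(v)+o(\|v\|^2),\qquad
\nabla\psi(y)^\top v=Q_\theta(v)+o(\|v\|^2).
\]
The first expansion, with $\theta=\theta_0$, gives
$\psi(y)\gtrsim\|v\|^2$ on a ball $\|v\|\le\delta'$. This inequality
persists when $\theta$ increases. For $y\in S$ with $\|v\|\ge\delta'$,
the quantity $\|(F(y)-F(x^*))_+\|$ is bounded away from zero, by (i) and
compactness. So the inequality holds on all of $S$ for some
$\theta\ge\theta_0$. With this $\theta$, the second expansion provides
$\delta$, which we take small enough for the closed
$2\delta$-neighborhood of $P$ to lie in the domain of $F$.
\end{proof}

Since $w^\top D\Phi(x^*)=0$, we have $\rank D\Phi(x^*)\le q$ on $P$, and
$\psi(x)\lesssim\|x-x^*\|^2$ near $x^*$. The function $\Psi$ is
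nondecreasing in each argument and Lipschitz on bounded sets. Hence, for
$x$ near $x^*\in P$ and $0\le E\le1$, part (c) gives
\begin{equation}\label{eq:growth}
y\in S,\quad\Phi(y)\le\Phi(x)+E\one
\quad\Longrightarrow\quad
\|y-x^*\|\lesssim\|x-x^*\|+\sqrt{E}.
\end{equation}

\subsection{Lists and meshes}

The results of this subsection are deterministic. Let $A(\alpha)$ be the
number of points accepted during stage $\alpha$.

\begin{lemma}\label{lem:closed}
Stage $\alpha$ is finite and has at most
$1+2\sum_{\alpha'\ge\alpha}A(\alpha')$ iterations. The set
$L(\alpha)\subset M_\alpha\cap S$ covers $x_0$ and all points
$y+\alpha d$ with $y\in L(\alpha)$ and $d\in D$.
\end{lemma}

\begin{proof}
The set of points covered by the list never shrinks. Thus no point is
accepted twice, and all points accepted up to stage $\alpha$ lie in the
finite set $M_\alpha\cap S$. Each iteration either accepts a point or
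halves the step size of a point, and the latter happens at most once per
point in each stage. This proves the bound. Every $y\in L(\alpha)$ had
step size $\alpha$ during the stage and has step size $\alpha/2$ at its
end. So $y$ was the center of a poll whose trial points were all
covered.
\end{proof}

The next lemma places a list point near every point of $P$. It applies
the classical gradient estimate at an unsuccessful
poll~\cite{kolda} to the functions $\psi$, and then propagates the
conclusion along $P$.

\begin{lemma}\label{lem:seed}
For small $\alpha$ and each $x^*\in P$, there is $y\in L(\alpha)$ with
$\|y-x^*\|\lesssim\alpha$. In Case III, $y$ can be chosen with
$c(y)\ge0$.
\end{lemma}

\begin{proof}
Given $x^*\in P$, define $\bar\psi(y)$ like $\psi(y)$, but with $c(y)$
replaced by $c(y)_+$ in Case III. Then $\bar\psi\ge\psi$, and
$\bar\psi(y')\le\bar\psi(y)$ whenever $y'$ covers $y$. Let $y$ minimize
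$\bar\psi$ over $L(\alpha)$. By Lemma~\ref{lem:closed},
$\bar\psi(y+\alpha d)\ge\bar\psi(y)$ for all $d\in D$. Suppose that
\begin{equation}\label{eq:smooth}
\|y-x^*\|\le\delta\quad\text{and}\quad
\bar\psi=\psi\ \text{ on }\ \{y\}\cup(y+\alpha D).
\end{equation}
Since $\nabla\psi$ is Lipschitz, we obtain
$|\nabla\psi(y)^\top Ge_i|\lesssim\alpha$ for all $i$.
Proposition~\ref{prop:geom}(c) then gives $\|y-x^*\|\le K_1\alpha$ for a
constant $K_1$. Call a point of $P$ \emph{reached} if its distance to
$L(\alpha)$ is at most $K_1\alpha$.

Condition~\eqref{eq:smooth} always holds in Case I, which settles that
case. In Case III it holds for the points $x(\lambda,0)$. In Case II it
holds for a point $x^*\in P$ nearest to $x_0$, because
$\|y-x^*\|^2\lesssim\psi(y)\le\psi(x_0)\lesssim\delta_0^2$.

Now let $x^*\in P$ be within distance $\alpha$ of a reached point. In
Case III assume also that $c(x^*)\ge K_2\alpha$, for a large constant
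$K_2$. Some $y'\in L(\alpha)$ is within $(K_1+1)\alpha$ of $x^*$, and in
Case III it satisfies $c(y')\ge0$. Therefore
\[
\|y-x^*\|^2\lesssim\psi(y)\le\bar\psi(y)\le\bar\psi(y')=\psi(y')
\lesssim\alpha^2,
\]
with constants independent of $K_2$. For $K_2$ large and $\alpha$ small,
\eqref{eq:smooth} follows, so $x^*$ is reached. In Case II the
connectedness of $P$ completes the proof.

In Case III, let $x^*=x(\lambda,\nu)\in P$. For small $\alpha$ we have
$c(x(\lambda,0))>K_2\alpha$. Let $\nu'\le\nu$ be the largest number such
that $c(x(\lambda,\cdot))\ge K_2\alpha$ on $[0,\nu']$. Propagating along
this curve, we find that $x'=x(\lambda,\nu')$ is reached, by a list
point at which $c\ge0$. It remains to bound $\|x'-x^*\|$ when
$\nu'<\nu$, in which case $c(x')=K_2\alpha$. Strong convexity and the two
optimality conditions give
\[
\|x'-x^*\|^2\lesssim(\nu-\nu')\big(c(x')-c(x^*)\big),\qquad
(\nu-\nu')\|\nabla c(x^*)\|\lesssim\|x'-x^*\|.
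\]
Hence $\|x'-x^*\|\lesssim c(x')-c(x^*)\le K_2\alpha$.
\end{proof}

We now compare the list with mesh points that may never have been
evaluated.

\begin{theorem}\label{th:mesh}
There is a constant $K_3$ with the following property. Let $r$ be small,
$\alpha\le r$, $x^*\in P$, and $x\in M_\alpha$ with $\|x-x^*\|\le r$. In
Cases I and II, some $y\in L(\alpha)$ satisfies
\[
F(y)\le F(x)+K_3r^2\one .
\]
In Case III, some $y\in L(\alpha)$ satisfies
\[
F(y)\le F(x)+K_3\big(r^2+(-c(x))_+\big)\one,\qquad
c(y)\le\big(c(x)+K_3r^2\big)_+ .
\]
\end{theorem}

\begin{proof}
\emph{Construction of a path.} Let $z_0\in L(\alpha)$ be given by
Lemma~\ref{lem:seed}. Since $\|x-z_0\|\lesssim r$, there is a path
$z_0,z_1,\ldots,z_k=x$ with $z_{i+1}=z_i+\alpha d_i$, $d_i\in D$, and
$k\alpha\lesssim r$.

In Case III we move this path away from $\Omega$. There are a constant
$\sigma>0$ and a direction $u\in D$ such that
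$\nabla c^\top u\ge\sigma$ on a ball of fixed radius around $x^*$. Let
$t=\lceil Tr/\alpha\rceil$. The new path makes $t$ steps along $u$ from
$z_0$, follows the old path translated by $t\alpha u$, and then makes $t$
steps along $-u$. On the old path $c\ge-\mathcal{O}(r)$, and
$c(z_0)\ge0$. So, for a large constant $T$ and small $r$, we have $c\ge0$
on the first two parts of the new path. On the last part,
$c(x+j\alpha u)\ge c(x)+\sigma j\alpha$. The new path, again denoted by
$z_0,\ldots,z_k$, thus satisfies $k\alpha\lesssim r$ and
\begin{equation}\label{eq:exit}
c(z_i)<0\quad\Longrightarrow\quad\|z_i-x\|\lesssim(-c(x))_+ .
\end{equation}

\emph{Following the path inside the list.} Let $E_i=(r+Ki\alpha)^2$, with
$K$ to be fixed. Starting from $y_0=z_0$, we look for
$y_i\in L(\alpha)$ such that
\begin{equation}\label{eq:shadow}
\Phi(y_i)\le\Phi(z_i)+E_i\one .
\end{equation}
If \eqref{eq:shadow} holds, then \eqref{eq:growth} gives
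$\|y_i-z_i\|\lesssim r+\sqrt{E_i}\le2\sqrt{E_i}$. Since $D\Phi$ is
Lipschitz near $P$,
\[
\big\|[\Phi(y_i+\alpha d_i)-\Phi(y_i)]-[\Phi(z_{i+1})-\Phi(z_i)]\big\|
\le K'\alpha\sqrt{E_i},
\]
where $K'$ does not depend on $K$ as long as $E_i$ is small. Take $K=K'$.
Then $E_k\lesssim r^2$ is indeed small, and
\[
\Phi(y_i+\alpha d_i)\le\Phi(z_{i+1})+E_{i+1}\one .
\]
By Lemma~\ref{lem:closed}, some $y_{i+1}\in L(\alpha)$ covers
$y_i+\alpha d_i$. In Cases I and II this proves \eqref{eq:shadow} for
$i+1$, and $y=y_k$ has the required property.

In Case III we obtain
\[
F(y_{i+1})\le F(z_{i+1})+E_{i+1}\one,\qquad
c(y_{i+1})\le(c(z_{i+1})+E_{i+1})_+ .
\]
The induction continues while $c(z_{i+1})+E_{i+1}\ge0$, and we take
$y=y_k$ if it reaches the end of the path. If it stops, then $y_{i+1}$ is
feasible and $c(z_{i+1})<0$. By \eqref{eq:exit}, $y=y_{i+1}$ then has the
required properties.
\end{proof}

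We measure the accuracy of the list at $x^*\in P$ by the gap
\[
g_\alpha(x^*)=\min\Big\{\max_i\big(f_i(y)-f_i(x^*)\big)\ \Big|\
y\in L(\alpha),\ h(y)\le h(x^*)\Big\}\in[0,+\infty].
\]

\begin{corollary}
In Cases I and II, for small $\alpha$ and all $x^*\in P$,
\[
g_\alpha(x^*)\lesssim\alpha^2+
\min_{x\in M_\alpha}\max_i\big(f_i(x)-f_i(x^*)\big).
\]
\end{corollary}

\begin{proof}
Let $x$ attain the minimum, whose value $e$ satisfies
$0\le e\lesssim\alpha$. By \eqref{eq:growth},
$\|x-x^*\|\lesssim\sqrt e$. Apply Theorem~\ref{th:mesh} with
$r=\alpha+\|x-x^*\|$.
\end{proof}

For $x^*\in P$ and $0<r\le1$, consider the norm given by
\[
\|v\|_{x^*,r}^2=r^{-2}\|v\|^2+r^{-4}\|D\Phi(x^*)v\|^2 .
\]
Let $\varrho_\alpha(x^*,r)$ be the covering radius of $\alpha G\Z^n$ in
this norm, that is, the largest distance from a point of $\R^n$ to the
lattice. The Lipschitz continuity of $D\Phi$ on $P$ gives
\begin{equation}\label{eq:stable}
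\varrho_\alpha(x^*,r)\lesssim\varrho_\alpha(x',r)
\quad\text{for }x^*,x'\in P\text{ with }\|x^*-x'\|\le r.
\end{equation}

\begin{lemma}\label{lem:gap}
There is a constant $K_4$ such that $g_\alpha(x^*)\le K_4r^2$ whenever
$x^*\in P$, $r$ is small, $\alpha\le r$, and
$\varrho_\alpha(x^*,r)\le1$. In particular,
$g_\alpha(x^*)\lesssim\alpha$ for small $\alpha$.
\end{lemma}

\begin{proof}
In Cases I and II there is $x\in M_\alpha$ with $\|x-x^*\|_{x^*,r}\le1$.
Then $\|x-x^*\|\le r$ and $\|F(x)-F(x^*)\|\lesssim r^2$, and
Theorem~\ref{th:mesh} applies.

In Case III, choose $x\in M_\alpha$ within distance one, in the same
norm, of
\[
x^*-Kr^2\,\nabla c(x^*)/\|\nabla c(x^*)\|^2 .
\]
For fixed $K$ and small $r$ we have $\|x-x^*\|\le2r$. Hence
$|c(x)-c(x^*)+Kr^2|\le K'r^2$, with $K'$ independent of $K$. Take
$K=K'+4K_3$. Then $\|F(x)-F(x^*)\|\lesssim r^2$ and
$(-c(x))_+\lesssim r^2$. Theorem~\ref{th:mesh}, with radius $2r$, gives
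$y\in L(\alpha)$ with $c(y)\le c(x^*)$ and
$F(y)\le F(x^*)+\mathcal{O}(r^2)\one$.

Finally, $\varrho_\alpha(x^*,r)\lesssim\alpha/r^2$, so the hypothesis
holds when $r$ is a large multiple of $\sqrt\alpha$.
\end{proof}

\subsection{Random lattices}

From now on the mesh is random. It is drawn once, before the first
iteration.

\begin{assumption}\label{ass:random}
For each nonzero $k\in\Z^n$, the direction of $G^{-\top}k$ has a density
bounded by $\kappa$ with respect to the uniform probability on the unit
sphere. Conditionally on $G$, the point $x_0$ has a density bounded by
$\kappa$. The rules used in Steps 1 and 2 are measurable.
\end{assumption}

For a suitable $\kappa$, the matrix $G$ can be a uniformly distributed
orthogonal matrix. It can also be uniform on $\{\|G-I\|\le\sigma\}$ for
any fixed $\sigma\in(0,1)$, which is an arbitrarily small perturbation of
coordinate search. The randomness of $x_0$ is used only for the lower
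bound on the error.

We need the transference theorem of Banaszczyk~\cite{banaszczyk}:
\emph{the Euclidean covering radius of a full-rank lattice in $\R^n$,
multiplied by the length of a shortest nonzero vector of its dual
lattice, is at most $n/2$.}

\begin{lemma}\label{lem:random}
Let Assumption~\ref{ass:random} hold and fix $t>0$. For all $x^*\in P$
and $0<r\le1$,
\[
\Prob\big(\varrho_\alpha(x^*,r)>t\big)\lesssim\alpha^nr^{-(n+q)},
\]
with a constant that also depends on $t$.
\end{lemma}

\begin{proof}
Write $\|v\|_{x^*,r}^2=v^\top Qv$. Let $\Pi$ be the orthogonal projection
onto a $q$-dimensional subspace $V$ that contains the rows of
$D\Phi(x^*)$. Then $Q\preceq r^{-2}(I-\Pi)+Kr^{-4}\Pi$ for a constant
$K$.

Suppose that $\varrho_\alpha(x^*,r)>t$. The transference theorem, applied
to $\alpha Q^{1/2}G\Z^n$, gives a nonzero $k\in\Z^n$ such that
$\xi=G^{-\top}k$ satisfies $\xi^\top Q^{-1}\xi\lesssim\alpha^2$. Hence
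\[
\|(I-\Pi)\xi\|\lesssim\alpha/r,\qquad
\|k\|\lesssim\|\xi\|\lesssim\alpha/r^2 .
\]
The unit vectors within distance $\sigma$ of $V$ have uniform measure
$\lesssim\sigma^{n-q}$. For fixed $k$, the first inequality therefore has
probability $\lesssim(\alpha/(r\|k\|))^{n-q}$. Since
$\sum_{0<\|k\|\le R}\|k\|^{q-n}\lesssim R^q$, a union bound gives the
estimate $(\alpha/r)^{n-q}(\alpha/r^2)^q=\alpha^nr^{-(n+q)}$.
\end{proof}

Define
\[
\eps_\alpha=\alpha^{2n/(n+q)} .
\]
For small $\alpha$, all $x^*\in P$, and all $\eps>0$, we obtain
\begin{equation}\label{eq:tail}
\Prob\big(g_\alpha(x^*)>\eps\big)\lesssim(\eps_\alpha/\eps)^{(n+q)/2}.
\end{equation}
To see this, write $\eps=K_4r^2$. If $r\ge\alpha$ is small, combine
Lemmas~\ref{lem:gap} and~\ref{lem:random}. If $r<\alpha$, the right-hand
side is bounded away from zero. For the remaining values of $r$ the event
is empty, because $g_\alpha(x^*)\lesssim\alpha$.

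\subsection{Complexity results}

We can now establish the main results, starting with the upper bounds.

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{ass:problem}, \ref{ass:init},
and~\ref{ass:random}, Algorithm~\ref{alg} satisfies
\[
\E\,N(\alpha)\lesssim\alpha^{-2nq/(n+q)},\qquad
\E\,H(L(\alpha))\lesssim\alpha^{2n/(n+q)} .
\]
\end{theorem}

\begin{proof}
Since $A(\alpha)\lesssim\alpha^{-n}$ and $H\lesssim1$, it is enough to
consider small $\alpha$.

\emph{Error.} We have $(n+q)/2>1$, so integrating \eqref{eq:tail} gives
$\E\,g_\alpha(x^*)\lesssim\eps_\alpha$, uniformly on $P$. All efficient
points belong to $P$. In Case III this follows from
Proposition~\ref{prop:geom}(b), since $\Omega\subset S$. Thus
$F(\Omega)+\R^m_+=F(P\cap\Omega)+\R^m_+$. A line parallel to $\one$ meets
this set in a half-line $u+\R_+\one$, where $u\ge F(x^*)$ for some
$x^*\in P\cap\Omega$. The points $u+t\one$ with $t\ge g_\alpha(x^*)$ do
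not contribute to the error. Only a bounded family of such lines meets
the region below $U$, and Fubini's theorem gives
$\E\,H(L(\alpha))\lesssim\eps_\alpha$.

\emph{Cost.} Let $x$ be accepted during stage $\alpha$, and take $x^*$
and $e$ from Proposition~\ref{prop:geom}(b). If $g_{2\alpha}(x^*)\le e$,
then $L(2\alpha)$ would cover $x$. Therefore
\begin{equation}\label{eq:accepted}
\|x-x^*\|^2\lesssim g_{2\alpha}(x^*).
\end{equation}
Let $r_i=2^i\sqrt{\eps_{2\alpha}}\ge2\alpha$. For $r_i\le1$, let
$P_i\subset P$ be the set of centers given by
Proposition~\ref{prop:geom}(a) for the radius $r_i$.

If $g_{2\alpha}(x^*)\le K_4r_0^2$, then $x$ is within $\mathcal{O}(r_0)$
of $P_0$. Otherwise $K_4r_i^2<g_{2\alpha}(x^*)\le4K_4r_i^2$ for some
$i\ge0$. In that case $r_i\lesssim\sqrt\alpha$ is small, and
Lemma~\ref{lem:gap} gives $\varrho_{2\alpha}(x^*,r_i)>1$. By
\eqref{eq:stable} and \eqref{eq:accepted}, $x$ is within
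$\mathcal{O}(r_i)$ of a point $x'\in P_i$ with
$\varrho_{2\alpha}(x',r_i)>t_0$, where $t_0>0$ is a constant. A ball of
radius $\mathcal{O}(r_i)$ contains $\lesssim(r_i/\alpha)^n$ points of
$M_\alpha$, so
\[
A(\alpha)\lesssim|P_0|\Big(\frac{r_0}{\alpha}\Big)^n+
\sum_{i:\,r_i\le1}\Big(\frac{r_i}{\alpha}\Big)^n
\big|\{x'\in P_i\mid\varrho_{2\alpha}(x',r_i)>t_0\}\big| .
\]
Using $|P_i|\lesssim r_i^{-q}$, the identity $r_0^{n+q}=(2\alpha)^n$, and
Lemma~\ref{lem:random}, we get
\[
\E\,A(\alpha)\lesssim r_0^{-2q}+\sum_{i\ge0}r_i^{-2q}
\lesssim\eps_\alpha^{-q}.
\]
These bounds grow geometrically from stage to stage, and an iteration
makes at most $2n+s$ evaluations. Lemma~\ref{lem:closed} now gives
$\E\,N(\alpha)\lesssim\eps_\alpha^{-q}$.
\end{proof}

Matching lower bounds require the objectives to be in actual conflict at
one point.

\begin{assumption}\label{ass:nondeg}
There is an efficient point $\bar x$ such that
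$\rank D\Phi(\bar x)=q$ and $\bar w^\top D\Phi(\bar x)=0$ for some vector
$\bar w>0$.
\end{assumption}

\begin{theorem}\label{th:lower}
Add Assumption~\ref{ass:nondeg} to the hypotheses of
Theorem~\ref{th:upper}. There is a constant $\gamma>0$ such that, whenever
$t\ge1$ and $t\eps_\alpha$ is small,
\begin{align}
\Prob\big(|L(\alpha)|<\gamma(t\eps_\alpha)^{-q}\big)
&\lesssim t^{-(n+q)/2},\label{eq:lowN}\\
\Prob\big(H(L(\alpha))<\gamma\eps_\alpha/t\big)
&\lesssim t^{-(n+q)/2}.\label{eq:lowH}
\end{align}
In particular, both bounds of Theorem~\ref{th:upper} are attained up to
constants. Moreover, if $m\ge2$, every set $A$ of $N\ge1$ points satisfies
$H(A)\gtrsim N^{-1/(m-1)}$.
\end{theorem}

\begin{proof}
\emph{A parametrized piece of $P$.} Let $\eta>0$ be small and
$W_0=\{a\in\one^\perp\subset\R^m\mid\|a\|\le\eta\}$. In Cases I and II
let $W=W_0$ and $\omega=a$. In Case III let $W=W_0\times[0,\eta]$ and
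$\omega=(a,\tau)$, and identify $W_0$ with $W_0\times\{0\}$. The set $W$
has dimension $q$. Proportions of $W$ and $W_0$ refer to their uniform
probabilities.

Let $x_\omega$ minimize $\max_i(f_i(y)-f_i(\bar x)-a_i)$ over $y$, subject
in Case III to $c(y)\le\tau$. Note that $c(\bar x)=0$ in that case, since
$\bar x\in P\cap\Omega$. Comparison with $\bar x$ gives
$\Phi(x_\omega)\le\Phi(\bar x)+2\eta\one$, so
$\|x_\omega-\bar x\|\lesssim\sqrt\eta$ by \eqref{eq:growth}. The point
$x_\omega$ has a Fritz John multiplier $w_\omega\ge0$, normalized by
$\one^\top w_\omega=1$, with $w_\omega^\top D\Phi(x_\omega)=0$. The left
kernel of $D\Phi(\bar x)$ is spanned by $\bar w$. For small $\eta$, all
components of $w_\omega$ are therefore bounded away from zero, and so is
the $q$-th singular value of $D\Phi(x_\omega)$. By complementarity,
\begin{equation}\label{eq:param}
F(x_\omega)\in F(\bar x)+a+\R\one
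\quad\text{and, in Case III,}\quad c(x_\omega)=\tau .
\end{equation}
In particular, $x_\omega\in P$.

For small $\eps$, let
$\Lambda_\omega(\eps)=\{y\mid\Phi(y)\le\Phi(x_\omega)+\eps\one\}\subset S$.
If $y=x_\omega+v$ belongs to this set, then $\|v\|\lesssim\sqrt\eps$ by
\eqref{eq:growth}, and hence
$D\Phi(x_\omega)v\le\mathcal{O}(\eps)\one$. Since
$w_\omega^\top D\Phi(x_\omega)v=0$, it follows that
$\|D\Phi(x_\omega)v\|\lesssim\eps$. Consequently,
\begin{equation}\label{eq:lens}
\Vol\Lambda_\omega(\eps)\lesssim\eps^{(n+q)/2},\qquad
\|\Phi(y)-\Phi(x_\omega)\|\lesssim\eps\quad
\text{for }y\in\Lambda_\omega(\eps).
\end{equation}
By \eqref{eq:param} and \eqref{eq:lens}, a fixed point $y$ belongs to
$\Lambda_\omega(\eps)$ for a proportion $\lesssim\eps^q$ of $W$, and for a
proportion $\lesssim\eps^{m-1}$ of $W_0$.

\emph{Size of the list.} Take $\eps=t\eps_\alpha$. By \eqref{eq:tail} and
Markov's inequality, $g_\alpha(x_\omega)\le\eps$ on at least half of $W$,
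except with probability $\lesssim t^{-(n+q)/2}$. For each such $\omega$,
the list meets $\Lambda_\omega(\eps)$. Hence
$|L(\alpha)|\gtrsim\eps^{-q}$, which proves \eqref{eq:lowN}.

\emph{Error.} If $\omega\in W_0$ and a set $A$ has no feasible point in
$\Lambda_\omega(\eps)$, then the segment $F(x_\omega)+[0,\eps]\one$ lies in
the region measured by $H(A)$. If this happens on at least half of $W_0$,
then $H(A)\gtrsim\eps$ by \eqref{eq:param}. For $m\ge2$ and $|A|=N$, it
does happen when $\eps$ is a small multiple of $N^{-1/(m-1)}$. This proves
the last assertion of the theorem.

Now take $\eps=\eps_\alpha/t$, and let $\phi$ be the density of $x_0$
given $G$. Since $\phi\le\kappa$ and $\phi$ vanishes outside $X_0$,
\[
\E\big[\,|M_\alpha\cap\Lambda_\omega(\eps)|\ \big|\ G\big]
=\int_{\Lambda_\omega(\eps)}\sum_{k\in\Z^n}\phi(y-\alpha Gk)\,dy
\lesssim\alpha^{-n}\eps^{(n+q)/2}=t^{-(n+q)/2}.
\]
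By Markov's inequality, the whole mesh misses $\Lambda_\omega(\eps)$ on at
least half of $W_0$, except with probability $\lesssim t^{-(n+q)/2}$.
This proves \eqref{eq:lowH}.

The lower bounds in expectation follow by taking for $t$ a large constant
and using $N(\alpha)\ge|L(\alpha)|$.
\end{proof}

Let $H_N$ be the hypervolume error of the list after $N$ evaluations.

\begin{corollary}\label{cor:rate}
Under the hypotheses of Theorem~\ref{th:lower}, for each $\beta\in(0,1)$
there is $K_\beta$ such that, for all $N\ge1$,
\[
\Prob\big(K_\beta^{-1}N^{-1/q}\le H_N\le K_\beta N^{-1/q}\big)\ge1-\beta .
\]
Moreover, $H_N=N^{-1/q+o(1)}$ almost surely. The upper bounds do not
require Assumption~\ref{ass:nondeg}.
\end{corollary}

\begin{proof}
The error $H_N$ is bounded and nonincreasing in $N$, so we may assume that
$N$ is large. Choose $\alpha$ with $\eps_\alpha$ comparable to a large
multiple of $N^{-1/q}$. By Theorem~\ref{th:upper} and Markov's inequality,
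with probability at least $1-\beta/2$ we have $N(\alpha)\le N$ and
$H_N\le H(L(\alpha))\le K_\beta N^{-1/q}$. If a small multiple is chosen
instead, then \eqref{eq:lowN} and \eqref{eq:lowH} give, with the same
probability, $N(\alpha)\ge N$ and
$H_N\ge H(L(\alpha))\ge K_\beta^{-1}N^{-1/q}$.

For $\alpha=2^{-\ell}$, apply Markov's inequality with the factor $\ell^2$,
and apply \eqref{eq:lowN} and \eqref{eq:lowH} with $t=\ell^2$. The
Borel--Cantelli lemma gives $N(\alpha)=\eps_\alpha^{-q+o(1)}$ and
$H(L(\alpha))=\eps_\alpha^{1+o(1)}$ almost surely. Monotonicity extends
the conclusion to all $N$.
\end{proof}

In Cases I and II this is the best possible rate $N^{-1/(m-1)}$. In Case
III the rate is $N^{-1/m}$, although the front has dimension $m-1$. For
$m=1$, the corollary says that the best feasible value found by the filter
method has an error of order $1/N$.

\section{Implementation choices}
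\label{sec:implementation}

\subsection{Aggregation of several constraints}

The filter costs at least one objective, however many constraints are
aggregated in $h$.

\begin{corollary}
Let $p\ge1$ and $n>m$. Suppose that all functions are $C^2$, the $f_i$ are
strongly convex, the $c_j$ are convex, and $\Omega$ is compact. Suppose
also that, at some efficient point $\bar x$, the matrix $DF(\bar x)$ has
rank $m$ and every Fritz John multiplier gives positive weight to every
objective. Under Assumptions~\ref{ass:init} and~\ref{ass:random}, the
bounds \eqref{eq:lowN} and \eqref{eq:lowH} hold with $q=m$. Hence
$H_N\ge N^{-1/m-o(1)}$ almost surely.
\end{corollary}

\begin{proof}
Let $\lambda>0$ be the objective part of a multiplier, so that $\bar x$
minimizes $\lambda^\top F$ on $\Omega$. The minimizer $\hat x$ of
$\lambda^\top F+\nu h$ tends to $\bar x$ as $\nu\to\infty$. Fix $\nu>0$
with $\rank DF(\hat x)=m$, so that also $\rank D\bar F(\hat x)=m$.

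Regard $\Phi=\bar F$ as $m+1$ unconstrained convex objectives, which have
compact sublevel sets. Let $P$ consist of the minimizers of $w^\top\bar F$
for $w$ in a small closed ball around $(\lambda,\nu)$. These weighted sums
are uniformly strongly convex, so Proposition~\ref{prop:geom}(c) holds as
in Case I. In that case, the proofs of \eqref{eq:tail} and \eqref{eq:lowN}
use only part (c) of the proposition, the local Lipschitz continuity of
$D\Phi$, and Assumption~\ref{ass:nondeg}, which holds at $\hat x$. The
points $x_\omega$ lie in $P$ because their multipliers are close to a
multiple of $(\lambda,\nu)$. This proves \eqref{eq:lowN}.

For \eqref{eq:lowH}, let $x_a$ minimize
$\max_i(f_i(y)-f_i(\bar x)-a_i)$ over $\Omega$, for $a\in W_0$. If $\eta$
is small, strong convexity places $x_a$ near $\bar x$. By compactness, the
objective weights $\lambda_a$ of a normalized multiplier at $x_a$ are then
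bounded away from zero. Thus $F(x_a)\in F(\bar x)+a+\R\one$, and $x_a$
minimizes $\lambda_a^\top F$ on $\Omega$. A feasible $y$ with
$F(y)\le F(x_a)+\eps\one$ satisfies
\[
\|y-x_a\|^2\lesssim\lambda_a^\top\big(F(y)-F(x_a)\big)\lesssim\eps .
\]
It follows that $\|F(y)-F(x_a)\|\lesssim\eps$ and
$\|DF(x_a)(y-x_a)\|\lesssim\eps$. These points $y$ fill a volume
$\lesssim\eps^{(n+m)/2}$, and the proof of \eqref{eq:lowH} applies. The
last claim follows as in Corollary~\ref{cor:rate}.
\end{proof}

\subsection{Restoration before evaluation}

When the constraint is cheap to evaluate, the optimal rate can be
recovered by restoring every trial point and adding the violation to all
objectives. Consider Case III, and let
\[
\mu(x)=\inf\{t>0\mid x_s+(x-x_s)/t\in\Omega\},\qquad
R(x)=x_s+\frac{x-x_s}{\mu(x)}\in\partial\Omega
\]
for $x\ne x_s$. Computing $R(x)$ amounts to solving one scalar equation
that involves only $c$. Define
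\[
\tilde F(x)=F(R(x))+(\log\mu(x))^2\one,\qquad\tilde F(x_s)=+\infty .
\]
Each evaluation of $\tilde F$ uses one evaluation of $F$, at a feasible
point.

\begin{corollary}\label{cor:restore}
In Case III, let $m\ge2$ and suppose that $\rank D\Phi=m$ at every
efficient point. Then $\tilde F$ belongs to Case II, and its weakly
efficient points are the efficient points of Problem~\eqref{MOO}. Apply
Algorithm~\ref{alg} to $\tilde F$, without constraints and under
Assumptions~\ref{ass:init} and~\ref{ass:random}. For each $\beta\in(0,1)$,
the list $L$ obtained after $N$ evaluations satisfies
\[
H(R(L))\le K_\beta N^{-1/(m-1)}
\]
with probability at least $1-\beta$.
\end{corollary}

\begin{proof}
On $\partial\Omega$ we have $\nabla c(x)^\top(x-x_s)>0$. By the implicit
function theorem, $x\mapsto(R(x),\log\mu(x))$ is a $C^2$ diffeomorphism
from $\R^n\setminus\{x_s\}$ onto $\partial\Omega\times\R$. In these
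coordinates $\tilde F(z,\tau)=F(z)+\tau^2\one$, whose components have
compact sublevel sets.

By strong convexity, the weakly efficient points of Problem~\eqref{MOO}
are efficient, and they are the unique minimizers of the functions
$\lambda^\top F$ on $\Omega$, $\lambda\in\Delta$. They form a continuous
image of $\Delta$ and lie on $\partial\Omega$. They are therefore exactly
the weakly efficient points of $\tilde F$, this set is connected, and (i)
holds.

At such a point, $DF$ has rank $m-1$ on the tangent space of
$\partial\Omega$, which gives (ii). The Hessian of $\lambda^\top\tilde F$
in the coordinates $(z,\tau)$ is block diagonal. One block is the
restriction of $\nabla^2(\lambda^\top F+\nu c)$ to the tangent space, where
$\nu\ge0$ is the KKT multiplier, and the other is the scalar $2$. Both are
positive definite, which gives (iii).

Finally, $F\circ R\le\tilde F$ and the two problems have the same front.
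So $H(R(L))$ is at most the hypervolume error of $L$ for $\tilde F$, and
Corollary~\ref{cor:rate} applies with $q=m-1$.
\end{proof}

As always in Case II, this result requires an initial point near the
efficient set.

\subsection{Positive spanning sets}

The optimal rate does not hold for every matrix $G$. It can fail for
coordinate search on a quadratic problem in two variables.

\begin{proposition}
Let $a\in\R^2$ be a unit vector whose slope is a Liouville number, and let
$F(x)=(\|x-a\|^2,\|x+a\|^2)^\top$. For $G=I$ and $x_0=0$, there is a
sequence of step sizes $\alpha\to0$ along which
\[
N(\alpha)\ge\alpha^{-3/2+o(1)},\qquad
H(L(\alpha))\ge\alpha^{1+o(1)}\ge N(\alpha)^{-2/3-o(1)} .
\]
\end{proposition}

\begin{proof}
Write $x=ta+za^\perp$, so that $f_1=(t-1)^2+z^2$ and $f_2=(t+1)^2+z^2$. For
$|t|\le1/2$, using $f_2$ when $t'\ge t$ and $f_1$ otherwise, we find
\begin{equation}\label{eq:quad}
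F(t',z')\le F(t,z)+e\one\quad\Longrightarrow\quad
|t'-t|\le z^2-z'^2+e .
\end{equation}
There is a sequence of vectors $k\in\Z^2$ whose angles $\eta>0$ with $a$
tend to zero and satisfy $\|k\|=\eta^{-o(1)}$. For each of them, choose a
dyadic $\alpha$ such that $\sigma=\alpha/\|k\|$ lies in
$[100\eta^2,200\eta^2)$. Then $\alpha=\eta^{2+o(1)}$, and every point
$(t,z)$ of $M_\alpha=\alpha\Z^2$ satisfies
\begin{equation}\label{eq:lines}
t\cos\eta\pm z\sin\eta\in\sigma\Z,
\end{equation}
with a sign that depends only on $k$.

Let $\Sigma=\{|t|\le1/2,\ |z|\le\eta/10\}$. Suppose that a mesh point
$(t,z)\in\Sigma$ is covered by a mesh point $(t+v_t,z+v_z)$. By
\eqref{eq:quad}, $|v_z|\le\eta/5$ and $|v_t|\le\eta|v_z|/5$. Hence
$|v_t\cos\eta\pm v_z\sin\eta|<\sigma$, and this quantity vanishes by
\eqref{eq:lines}. Thus $|v_t|=|v_z|\tan\eta$, which forces $v_t=v_z=0$.

So a mesh point of $\Sigma$ is covered only by itself. By
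Lemma~\ref{lem:closed}, $L(\alpha)$ contains every mesh point that can be
joined to $x_0$ by coordinate steps inside $\Sigma$. Since
$\alpha=o(\eta)$, this includes all mesh points of $\frac12\Sigma$.
Therefore $N(\alpha)\gtrsim\eta/\alpha^2=\alpha^{-3/2+o(1)}$.

Now let $|t|\le1/2$ and suppose that $g_\alpha(ta)\le\eta^2$. By
\eqref{eq:quad}, some mesh point $(t',z')$ has $|t'-t|\le\eta^2$ and
$|z'|\le\eta$. By \eqref{eq:lines}, $t\cos\eta$ is within $2\eta^2$ of
$\sigma\Z$. This fails for at least half of the values of $t$. Since
$f_2-f_1=4t$, integrating along the lines parallel to $\one$ gives
$H(L(\alpha))\gtrsim\eta^2=\alpha^{1+o(1)}$.
\end{proof}

On a random mesh, the same problem has $N(\alpha)=\alpha^{-4/3+o(1)}$ and
$H_N=N^{-1+o(1)}$ almost surely.

\section{Conclusions}
\label{sec:conclusions}

We have determined the cost and the accuracy of lattice-based Direct
Multisearch as a method for computing a complete Pareto front. On a random
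mesh, and for the unconstrained problems considered, a fixed positive
basis and plain Pareto dominance give the optimal order of hypervolume
error. Handling a binding constraint by a filter changes the rate from
$N^{-1/(m-1)}$ to exactly $N^{-1/m}$. Restoring every trial point brings
back the optimal rate, once the method is started near the efficient set.

The results give orders in $\alpha$ and $N$ for a fixed problem. The
constants in the proofs can grow at least exponentially with $n$, and we
do not know their true dependence on the dimension. For the filter, the
upper bound is proved for one smooth constraint that is binding on the
whole front. For several constraints we have proved only the lower bound.
Constraints that are active on part of the front, unrelaxable bounds,
disconnected fronts, and an inexact version of
Corollary~\ref{cor:restore} remain to be studied.

\begin{thebibliography}{99}

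\bibitem{athreya}
J.~S. Athreya and G.~A. Margulis.
Logarithm laws for unipotent flows, I.
\emph{J. Mod. Dyn.}, 3:359--378, 2009.

\bibitem{audet2004}
C.~Audet and J.~E. Dennis, Jr.
A pattern search filter method for nonlinear programming without
derivatives.
\emph{SIAM J. Optim.}, 14:980--1010, 2004.

\bibitem{banaszczyk}
W.~Banaszczyk.
New bounds in some transference theorems in the geometry of numbers.
\emph{Math. Ann.}, 296:625--635, 1993.

\bibitem{barany}
I.~B\'ar\'any and D.~G. Larman.
The convex hull of the integer points in a large ball.
\emph{Math. Ann.}, 312:167--181, 1998.

\bibitem{dmulti}
J.~Bigeon, S.~Le~Digabel, and L.~Salomon.
DMulti-MADS: mesh adaptive direct multisearch for bound-constrained
blackbox multiobjective optimization.
\emph{Comput. Optim. Appl.}, 79:301--338, 2021.

\bibitem{bigeon}
J.~Bigeon, S.~Le~Digabel, and L.~Salomon.
Handling of constraints in multiobjective blackbox optimization.
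arXiv:2204.00904, 2022.

\bibitem{bringmann}
K.~Bringmann and T.~Friedrich.
The maximum hypervolume set yields near-optimal approximation.
In \emph{Proceedings of GECCO}, 2010.

\bibitem{wcc}
A.~L. Cust\'odio, Y.~Diouane, R.~Garmanjani, and E.~Riccietti.
Worst-case complexity bounds of directional direct-search methods for
multiobjective optimization.
\emph{J. Optim. Theory Appl.}, 188:73--93, 2021.

\bibitem{dms}
A.~L. Cust\'odio, J.~F.~A. Madeira, A.~I.~F. Vaz, and L.~N. Vicente.
Direct multisearch for multiobjective optimization.
\emph{SIAM J. Optim.}, 21:1109--1140, 2011.

\bibitem{pozzi}
A.~L. Cust\'odio, M.~Pozzi, and E.~J. Silva.
Exploring polynomial models in the search step of Direct Multisearch.
arXiv:2607.04902, 2026.

\bibitem{fletcher}
R.~Fletcher and S.~Leyffer.
Nonlinear programming without a penalty function.
\emph{Math. Program.}, 91:239--269, 2002.

\bibitem{kolda}
T.~G. Kolda, R.~M. Lewis, and V.~Torczon.
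Optimization by direct search: new perspectives on some classical and
modern methods.
\emph{SIAM Rev.}, 45:385--482, 2003.

\bibitem{lapucci}
M.~Lapucci, P.~Mansueto, and D.~Pucci.
Effective front-descent algorithms with convergence guarantees.
arXiv:2405.08450, 2024.

\bibitem{liuzzi}
G.~Liuzzi and S.~Lucidi.
Worst-case complexity analysis of derivative-free methods for
multi-objective optimization.
arXiv:2505.17594, 2025.

\bibitem{marescaux}
E.~Marescaux and N.~Hansen.
Hypervolume in biobjective optimization cannot converge faster than
$\Omega(1/p)$.
In \emph{Proceedings of GECCO}, 2021.

\bibitem{roglin}
H.~R\"oglin.
Smoothed analysis of Pareto curves in multiobjective optimization.
arXiv:2010.11064, 2020.

\bibitem{silva}
E.~J. Silva and A.~L. Cust\'odio.
An inexact restoration direct multisearch filter approach to
multiobjective constrained derivative-free optimization.
arXiv:2401.08277, 2024.

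\end{thebibliography}
\end{document}
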